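\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}

\title{Exact cluster sizes for clustering high-dimension, low-sample size data with strong latent factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Terada (2013) showed that, as the number of weakly dependent variables tends to infinity, the distance matrix reveals clusters of at least two points that differ in mean or in variance.
We determine how much of this survives when the clusters also carry finitely many strong latent factors with continuously distributed scores, mean differences being measured orthogonally to the factors.
For every arrangement of the factor spaces, we give a necessary and sufficient condition on the cluster sizes for a label consistent method to exist, both among all methods and among distance-based methods.
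With $K$ clusters and $r$ common factors, the conditions are that the total sample size be at least $K+r+1$ and $K+r+2$, respectively; each cluster may have as few as two points.
The lower bounds hold for normal populations.
The general method that attains them needs a bound on a convergence rate, which may be arbitrarily slow, but needs neither $K$ nor $r$.
For common factors with $K$ and $r$ known, a least squares criterion attains the bound for distances without any rate.
\end{abstract}

\section{Introduction}\label{sec:1}

For high-dimension, low-sample size (HDLSS) data with weakly dependent variables, the scaled distances converge to constants (Hall et al., 2005).
Terada (2013) observed that two members of one cluster then have the same limiting distance to every third object, and proposed to cluster the rows of the distance matrix.
This distance vector clustering is label consistent whenever every two clusters differ in mean or in variance.
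A notable feature of the result is that it asks nothing of the sample size beyond two objects per cluster.

We study how far the assumption of weak dependence can be removed.
If the variables share strong latent factors, so that some covariance eigenvalues are of the order of the dimension, the limiting distances are random (Jung et al., 2012).
The later clustering results known to us do not cover this case at a fixed sample size.
Sarkar and Ghosh (2020) allow smaller separations and other distances, but assume that the distances concentrate.
Yata and Aoshima (2015) prove consistency of sample principal component scores when the within-cluster eigenvalues are negligible against the squared mean differences.
Tang et al. (2024) remove common factors before clustering, with a sample size larger than the dimension.
The closest results are supervised: Chang et al. (2021) and Kim et al. (2022) obtain perfect two-class classification under strong spikes from a labeled sample of fixed size.
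We follow them in measuring a mean difference orthogonally to the factors.

Under this version of Terada's separation condition, and for factor scores having a density, we find exactly which cluster sizes permit label consistency.
The answer depends on the factors only through the dimensions of sums of factor spaces (Theorem~\ref{thm}).
For instance, $50$ clusters of two objects each can be recovered from their distances in the presence of $48$ unknown common factors, even if they differ only in variance.
With $49$ factors no distance-based method is consistent, although the uncentered inner products suffice when a convergence rate is known.
With $50$ factors no method is consistent.

The information lies in the polynomial relations that the values of the distances satisfy.
Such relations are classical in factor analysis (Drton et al., 2007), and Silva et al. (2006) use tetrad relations to group variables.
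Generic identifiability in factor analysis (Bekker and ten Berge, 1997) does not give our result, since it requires the low-rank part of an $N\times N$ matrix to have corank of order $\sqrt N$, whereas the corank here may be one.
Our device of differentiating a relation at a generic configuration is borrowed from rigidity theory (Connelly, 2005; Gortler et al., 2019).

Section~\ref{sec:2} sets up the model and states the main theorem.
Section~\ref{sec:3} describes two methods and proves their consistency.
Section~\ref{sec:4} proves the matching lower bounds.

\section{Preliminaries and difficulty of clustering with latent factors}\label{sec:2}

Let $\cC=\{C_1,\dots,C_K\}$ be a partition of $\{1,\dots,N\}$ with $K\ge2$ and $n_k=|C_k|\ge2$.
It stays fixed as $p\to\infty$.
For $a\in C_k$ we observe
\[
X_a=\mu_k+\Lambda_kf_a+\varepsilon_a\in\R^p,
\]
where $\mu_k$ and the $p\times r_k$ matrix $\Lambda_k$ are nonrandom and $r_k\ge0$ is fixed.
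We assume the following.
\begin{description}
\item[\rm (a)] The scores $f_1,\dots,f_N$ do not depend on $p$ and have a joint density.
\item[\rm (b)] The inner products of the columns of $p^{-1/2}(\mu_1,\Lambda_1,\dots,\mu_K,\Lambda_K)$ converge to those of a fixed matrix $(m_1,L_1,\dots,m_K,L_K)$, in which $L_k$ has rank $r_k$.
\item[\rm (c)] The $\varepsilon_a$ are independent with mean zero, $p^{-1}\|\varepsilon_a\|^2\to\sigma_k^2$ in probability for $a\in C_k$, and $\|\mathrm{Cov}(\varepsilon_a)\|_F=o(p)$.
\end{description}
Noise that satisfies the conditions of Hall et al. (2005) satisfies (c).
Terada's setting is the case $r_1=\dots=r_K=0$.

Let $X$ be the uncentered $N\times p$ data matrix, $S=XX^T$, and $D=(d_{ab})$ the Euclidean distance matrix.
Let $M$ and $F$ have $a$-th rows $m_k^T$ and $(L_kf_a)^T$ for $a\in C_k$, and put $Y=M+F$.
Let $\Sigma$ be the diagonal matrix that equals $\sigma_k^2$ on $C_k$.
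The following limit is standard.

\begin{prop}\label{prop:1}
Under {\rm (a)--(c)}, $S/p$ converges in probability to $G:=YY^T+\Sigma$.
\end{prop}
\begin{proof}
Write $\Omega_a=\mathrm{Cov}(\varepsilon_a)$.
For $a\ne b$ we have $\mathbb E\langle\varepsilon_a,\varepsilon_b\rangle^2\le\|\Omega_a\|_F\|\Omega_b\|_F=o(p^2)$.
For a column $v$ of $(\mu_k,\Lambda_k)$ we have $\mathbb E\langle v,\varepsilon_a\rangle^2\le\|v\|^2\|\Omega_a\|_F=o(p^2)$.
The remaining terms of $S/p$ converge by (b) and (c).
\end{proof}

Let $U_k$ be the range of $L_k$.
For $I\subset\{1,\dots,K\}$ put $U_I=\sum_{k\in I}U_k$.
Let $U$ be the sum of all $U_k$, let $r=\dim U$, and let $\delta_{kl}$ be the distance from $m_k-m_l$ to $U$.
Fix any sequence $\epsilon_p\to0$ with $\epsilon_p\ge p^{-1/3}$.
We use two further conditions.
\begin{description}
\item[\rm (d)] For all $k\ne l$, either $\sigma_k\ne\sigma_l$ or $\delta_{kl}>0$.
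\item[\rm (e)] $S/p-G=o_{\mathbb P}(\epsilon_p)$.
\end{description}
For $r=0$, (d) is Terada's condition.
Condition (e) holds with $\epsilon_p=1/\log p$ whenever the convergences in (b) and (c) have some polynomial rate.
A method $\hat\cC$ is \emph{label consistent} for a model if $\mathbb P(\hat\cC=\cC)\to1$.

\begin{example}
Distance vector clustering uses the dissimilarity $\{\sum_{t\ne a,b}(d_{at}-d_{bt})^2\}^{1/2}$.
Take $K=2$ and one common factor with independent normal scores.
Consider the event that $f_1>T$ and $|f_a|<1$ for $a\ge2$, which has positive probability.
On it, the limiting scaled dissimilarities among objects $2,\dots,N$ are bounded uniformly in $T$, by the triangle inequality.
Those involving object $1$ tend to infinity with $T$.
For large $T$, single linkage and Ward's method therefore isolate object $1$.
Thus one factor destroys label consistency, whatever the cluster sizes.
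\end{example}

We call the sizes $n_k$ together with the subspaces $U_k\subset U$, taken up to a linear isomorphism of $U$, the \emph{design}.
Define
\[
e(I)=\sum_{k\in I}(n_k-1)-\dim U_I,\qquad \nu=\max_Ie(I),
\]
where $e(\emptyset)=0$.
Thus $e(I)$ compares the within-cluster degrees of freedom with the number of factors.
Let $J$ be the smallest set with $e(J)=\nu$; it exists by Lemma~\ref{lem:1} below.
The design is \emph{critical} if $|J|=K$ and $\nu=1$.

\begin{theorem}\label{thm}
Fix a design, and consider all models with this design that satisfy {\rm (a)--(e)}.
\begin{description}
\item[\rm i)] There is a method that is label consistent for all of them if and only if $|J|\ge K-1$.
\item[\rm ii)] There is such a method depending only on $D$ if and only if $|J|\ge K-1$ and the design is not critical.
\end{description}
The consistent methods use only $N$ and $\epsilon_p$.
The impossibility statements hold for normal populations and for methods that know the design.
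\end{theorem}

The theorem follows from Propositions~\ref{prop:3}--\ref{prop:5}.

\begin{example}
If the factors are common, that is, $U_1=\dots=U_K$, then $|J|=K$ when $N>K+r$ and $J=\emptyset$ otherwise.
The conditions in i) and ii) become
\[
N\ge K+r+1\qquad\text{and}\qquad N\ge K+r+2 .
\]
If instead $U$ is the direct sum of the $U_k$, both conditions say that $n_k\ge r_k+2$ for all clusters except at most one.
\end{example}

Let $V_k\subset\R^N$ consist of the vectors that are supported on $C_k$ and have sum zero.
Put $V_I=\bigoplus_{k\in I}V_k$ and $C_I=\bigcup_{k\in I}C_k$, and let $V$ be the sum of all $V_k$.
For any family $\cC'$ of disjoint sets, $V(\cC')$ is defined in the same way as $V$.
We write $w_{(k)}$ for the part of $w$ on $C_k$, and $\mathbf e_a$ for the coordinate vectors.
Since $M^Tw=0$ for $w\in V$, the contrasts that remove both the means and the factors form the space
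\[
W(F)=\{w\in V:F^Tw=0\}.
\]
The next lemma is a form of the theorem of Rado (1942).

\begin{lemma}\label{lem:1}
The function $e$ has a maximizer $J$ that is contained in all others.
For almost every $F$, we have $F^TV_J=U_J$, $W(F)\subset V_J$ and $\dim W(F)=\nu$, and some $w\in W(F)$ has $w_{(k)}\ne0$ for all $k\in J$.
\end{lemma}
\begin{proof}
For almost every $F$, the map $F^T$ has the largest possible rank on every $V_I$.
For such $F$, the numbers $\dim(W(F)\cap V_I)$ do not depend on $F$.
Hence neither does the smallest set $J$ with $W(F)\subset V_J$.
Almost every $w\in W(F)$ has $w_{(k)}\neq 0$ for all $k\in J$.

Suppose that $k\in J$ and $u\in U_k\setminus F^TV_J$.
Choose $w\in W(F)$ and $a\in C_k$ with $w_a\ne0$, and add $u$ to row $a$ of $F$.
The new image of $V_J$ contains $u$, and it is unchanged modulo $u$.
This contradicts maximality of the rank.
Hence $F^TV_J=U_J$ and $\dim W(F)=e(J)$.
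Finally, every $I$ satisfies $e(I)\le\dim(W(F)\cap V_I)\le e(J)$, and equality forces $J\subset I$.
\end{proof}

\section{Clustering by relations among distances}\label{sec:3}

\subsection{Main idea and algorithm}

We treat two cases together.
In \emph{case S}, put $E=\R^N$.
In \emph{case D}, let $E$ be the space of vectors with sum zero.
Let $\Pi$ be the orthogonal projection onto $E$, and put
\[
A_p=\Pi S\Pi/p,\qquad A=\Pi G\Pi .
\]
In case D, the matrix $A_p=-\Pi(d_{ab}^2)\Pi/(2p)$ is a function of $D$.
For a permutation $\tau$, let $A^\tau$ be $A$ with its rows and columns permuted by $\tau$.

Distance vector clustering asks whether exchanging $i$ and $j$ leaves the limiting matrix unchanged.
With factors, an exchange within a cluster changes the matrix, but it does not change the polynomial equations that the matrix satisfies.
We use this weaker symmetry.
Let $\mathcal P_N$ be the finite set of integer polynomials in the entries of an $N\times N$ matrix whose degree and absolute coefficients are at most $b_N$.
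Here $b_N$ is a computable constant, specified in the proof of Proposition~\ref{prop:3}.
\begin{description}
\item[Step 1.] Compute $A_p$ from $D$ or from $S$.
\item[Step 2.] For each transposition $\tau=(i\,j)$, let $\xi_{ij}$ be the number of $P\in\mathcal P_N$ for which exactly one of $|P(A_p)|$ and $|P(A_p^\tau)|$ is at most $\epsilon_p$.
\item[Step 3.] Apply single linkage to $(\xi_{ij})$ and cut at height zero.
\end{description}

\subsection{Theoretical properties}

We repeatedly use the following fact.
Suppose that a linear map $T$ depends rationally on $F$ and is onto at $F=F_0$.
Then the projection $I-T^T(TT^T)^{-1}T$ onto its kernel is a rational function of $F$ that is defined at $F_0$.
Therefore any polynomial in the projections of fixed vectors that is nonzero at $F_0$ is nonzero almost everywhere.
We call this the \emph{projection argument}.

For complex vectors, $\langle u,v\rangle=u^Tv$ and $\perp$ refer to the bilinear form, and real subspaces are replaced by their complex spans.

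\begin{lemma}\label{lem:2}
With probability one, the following holds.
Let $\cC'$ be a family of disjoint subsets of $\{1,\dots,N\}$.
Let $\Theta$ be a complex diagonal matrix that is constant on each member of $\cC'$ and zero elsewhere.
Suppose that complex vectors $w\in V(\cC')$ and $x\in E$ satisfy
\begin{equation}\label{eq:sys}
(A-\Theta)w=0,\qquad (A-\Theta)x\perp V(\cC'),\qquad \sum_{a\in C'}x_aw_a=0\quad(C'\in\cC').
\end{equation}
Then, for every $k$,
\begin{equation}\label{eq:der}
x_a\langle u,Y^Tw\rangle+w_a\langle u,Y^Tx\rangle=0\qquad(a\in C_k,\ u\in U_k).
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathbb K$ be the countable field generated by the entries of all $m_k$, $L_k$ and $\sigma_k^2$.
By (a), the coordinates of the scores are almost surely algebraically independent over $\mathbb K$.
In characteristic zero, a derivation extends to every field extension (Lang, 2002, Chapter VIII, \S5).
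Thus the partial derivative with respect to a coordinate of $f_a$ extends to a derivation $\partial$ of $\mathbb C$ that vanishes on $\mathbb K$.
It satisfies $\partial Y=\mathbf e_au^T$, where $u$ is the corresponding column of $L_k$.

Apply $\partial$ to the first equation in \eqref{eq:sys} and multiply by $x^T$:
\[
x^T(\partial A)w+x^T(A-\Theta)\partial w-x^T(\partial\Theta)w=0 .
\]
Since $V(\cC')$ is defined by rational linear equations, it contains $\partial w$, and the second term vanishes.
Since $\partial\Theta$ is constant on each member of $\cC'$, the third term vanishes.
The matrix $\Pi$ is rational and fixes $x$ and $w$, so the first term is the left side of \eqref{eq:der}.
The columns of $L_k$ span $U_k$, which completes the proof.
\end{proof}

\subsubsection{$K$-means type}

For common factors there is an explicit criterion that needs neither $\mathcal P_N$ nor a rate.
We work in case D with $K$ and $r$ known, so that $\nu=N-K-r$.
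For a partition $\cC'$ into $K$ sets of size at least two, define
\[
Q(\cC'\mid A_p)=\min_{\Theta,O}\|(A_p-\Theta)O\|_F^2 .
\]
Here $\Theta$ is diagonal and constant on each set of $\cC'$, with entries in $[0,\|A_p\|_F]$, and $O$ has $\nu$ orthonormal columns in $V(\cC')$.
For $r=0$, the criterion vanishes exactly when objects in the same set have equal distances to every third object.

\begin{prop}\label{prop:2}
Assume {\rm (a)--(d)}, $U_1=\dots=U_K$ and $N\ge K+r+2$.
Then any minimizer of $Q(\cdot\mid A_p)$ is label consistent.
\end{prop}
\begin{proof}
The criterion is continuous in the matrix.
We have $Aw=\Sigma w$ on $W(F)$, and $v^TAv\ge\sigma_k^2\|v\|^2$ on $V_k$.
Hence $Q(\cC\mid A)=0$.
By Proposition~\ref{prop:1}, it suffices to show that, almost surely, $Q(\cC'\mid A)=0$ implies $\cC'=\cC$.

Write $V'=V(\cC')$, and suppose that $W'=V'\cap\ker(A-\Theta)$ has dimension at least $\nu\ge2$.
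The orthogonal complement of $(A-\Theta)V'$ in $E$ then has dimension at least $K+1$.
So for each $w\in W'$ there is a real $x\ne0$ in $E$ that satisfies \eqref{eq:sys}.
Multiplying \eqref{eq:der} by $x_a$ and summing over all $a$ gives $\pi Y^Tw=0$, where $\pi$ is the orthogonal projection onto $U$.
As $F$ varies, $\pi Y^T$ ranges over all linear maps from $V'$ to $U$.
Its kernel almost surely has dimension $\nu$, and so it equals $W'$.
On $W'$ we therefore have $Bw=\Theta w$ for the nonrandom matrix
\[
B=\Pi\{M(I-\pi)M^T+\Sigma\}\Pi .
\]

For $a,b$ in one set of $\cC'$, the nonrandom bilinear form $\beta(w,w')=(Bw)_aw_b'-w_a(Bw')_b$ thus vanishes on $W'\times W'$.
Since $\nu\ge2$, any two vectors of $V'$ lie in the kernel of some surjection from $V'$ to $U$.
By the projection argument, this vanishing has probability zero unless $\beta=0$ on $V'\times V'$.
We may therefore assume that all these forms are zero.
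Choosing $w'$ with $w_b'\ne0$ shows that $B$ acts on all of $V'$ as a diagonal matrix that is constant on each set of $\cC'$.

Hence $B(\mathbf e_a-\mathbf e_b)=\theta(\mathbf e_a-\mathbf e_b)$ for some $\theta$ whenever $a,b$ lie in one set of $\cC'$.
Suppose that $a\in C_k$ and $b\in C_l$ with $k\ne l$, and take other objects $a'\in C_k$ and $b'\in C_l$.
Inner products with $\mathbf e_{a'}-\mathbf e_{b'}$, $\mathbf e_a-\mathbf e_{a'}$ and $\mathbf e_{b'}-\mathbf e_b$ give $\delta_{kl}^2=0$, $\sigma_k^2=\theta$ and $\sigma_l^2=\theta$, contrary to (d).
So $\cC'$ refines $\cC$.
Both have $K$ sets, and hence they are equal.
\end{proof}

\subsubsection{Hierarchical clustering type}

We return to a general design and to Steps 1--3.
The first task is to find a nondegenerate solution of \eqref{eq:sys} for the true clusters.

\begin{lemma}\label{lem:3}
Suppose that $J\ne\emptyset$ and, in case D, that the design is not critical.
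For almost every $F$ there are real vectors $w\in V_J$ and $x\in E$ such that
\begin{description}
\item[\rm i)] $Y^Tw=0$, and the entries of $w$ on $C_J$ are nonzero and distinct;
\item[\rm ii)] $Y^Tx\perp U_J$, and $\langle x,w_{(k)}\rangle=0$ for $k\in J$;
\item[\rm iii)] $x_{(k)}\ne0$ for $k\in J$, and $x_a\ne0$ for $a\notin C_J$.
\end{description}
\end{lemma}
\begin{proof}
Let $\pi_J$ be the orthogonal projection onto $U_J$.
Consider the maps
\[
F^T:V_J\to U_J,\qquad T:E\to U_J\times\R^J,\quad Tx=\bigl(\pi_JY^Tx,\ (\langle x,w_{(k)}\rangle)_{k\in J}\bigr).
\]
By the projection argument, applied first to $w$ and then to $x$, it is enough to find one triple $(F,w,x)$ that satisfies i)--iii) and makes both maps onto.
We may take $M=0$ for this purpose.
Indeed, such a triple persists, after a small change of $x$, for $Y=tM+F$ with small $t>0$, and we can then divide $Y$ by $t$.

Fix $w\in V_J$ with nonzero distinct entries on $C_J$.
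Take $\tilde F$ as in Lemma~\ref{lem:1}, and take $\tilde w\in W(\tilde F)$ with $\tilde w_{(k)}\ne0$ for $k\in J$.
Choosing $F$ amounts to choosing a linear map $\R^{C_k}\to U_k$ for each $k$.
Compose $\tilde F^T$ with automorphisms of the spaces $\R^{C_k}$, $k\in J$, that preserve $V_k$ and send $w_{(k)}$ to $\tilde w_{(k)}$.
This gives $F_1$ with $F_1^Tw=0$ and $F_1^TV_J=U_J$.

For $k\in J$, let $H_k$ be the orthogonal complement of $w_{(k)}$ in $\R^{C_k}$.
Choose isomorphisms $\varphi_k:H_k\to V_k$, with direct sum $\varphi$.
Define $F_2$ by $F_2^T=\tilde F^T\varphi_k$ on $H_k$, $F_2^Tw_{(k)}=0$, and zero rows outside $C_J$.
For $F=F_2$, the formula for $T$ defines a surjection on $\R^N$ with kernel
\[
\mathcal N=\varphi^{-1}W(\tilde F)\oplus\mathrm{span}\{\mathbf e_a:a\notin C_J\}.
\]
In case S, it is clear that $\mathcal N$ contains a vector satisfying iii).

In case D, we need such a vector with sum zero.
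We also need a vector of $\mathcal N$ with nonzero sum, so that $T$ is still onto on $E$.
If $|J|<K$, both exist because there are at least two free coordinates.
If $|J|=K$, then $\nu\ge2$, so some $\tilde w'\in W(\tilde F)$ is not a multiple of $\tilde w$.
Since $K\ge2$, no $V_k$ lies in $\R\tilde w$.
Hence there is a linear form $\ell$ on $V$ that vanishes at $\tilde w$, but not at $\tilde w'$ and not identically on any $V_k$.
The sum of coordinates is a nonzero form on $H_k$, because $H_k$ contains the constant vectors.
We can thus choose $\varphi_k$ so that $\ell\circ\varphi_k$ is the sum of coordinates.
Then $\varphi^{-1}\tilde w$ and $\varphi^{-1}\tilde w'$ are the required vectors.

Finally, take $F=F_2+tF_1$, which satisfies $F^Tw=0$.
The first map is onto for all but finitely many $t$.
For small $t$, the map $T$ remains onto and its kernel still contains a vector satisfying iii).
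\end{proof}

\begin{prop}\label{prop:3}
Assume {\rm (a)--(e)} and $|J|\ge K-1$.
In case D, assume also that the design is not critical.
Then, with probability tending to one, $\xi_{ij}=0$ exactly when $i$ and $j$ are in the same cluster.
In particular, Steps 1--3 are label consistent.
\end{prop}
\begin{proof}
Put $\mathcal R(A)=\{P\in\mathcal P_N:P(A)=0\}$.
By (e), $P(A_p^\tau)-P(A^\tau)=o_{\mathbb P}(\epsilon_p)$ for all $P\in\mathcal P_N$ and all $\tau$.
So, with probability tending to one, $\xi_{ij}=0$ if and only if $(i\,j)$ belongs to
\[
\mathcal G=\{\tau:\mathcal R(A^\tau)=\mathcal R(A)\}.
\]
This is a group, being the stabilizer of $\mathcal R(A)$ under the action of permutations on $\mathcal P_N$.

Each $P(A)$ is a polynomial in the scores, so it is either identically zero or almost surely nonzero.
A transposition within a cluster only exchanges two score vectors.
Hence $\mathcal G$ almost surely contains all such transpositions.

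Now suppose that $\mathcal G$ contains a transposition between two clusters, say $C_1$ and $C_2$.
By conjugation, it contains all transpositions between them.
Since $|J|\ge K-1$, we may assume that $1\in J$.
We show that, outside a null set, $\sigma_1=\sigma_2$ and $\delta_{12}=0$, contrary to (d).

\emph{A system solved by the true clusters.}
Take $w,x$ from Lemma~\ref{lem:3}.
Let $\Theta$ equal $\theta_k=\sigma_k^2$ on $C_k$ for $k\in J$, and zero elsewhere.
Then \eqref{eq:sys} holds for $\cC'=\{C_k:k\in J\}$, because $Y^Tw=0$ and $Y^TV_J\subset U_J\perp Y^Tx$.
On each cluster, $x$ is real, nonzero and orthogonal to $w$, and so it is not a multiple of $w$.

We can choose $\tau=(i\,j)$ with $i\in C_1$ and $j\in C_2$ so that $x$ is not a multiple of $w$ on any of the sets $\tau C_k$.
If $2\notin J$, every choice works, since $\tau C_1$ and $\tau C_2$ each contain an index with $w_a=0\ne x_a$.
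If $2\in J$, take a pair with $x_i/w_i=x_j/w_j$ when one exists, and any pair otherwise.
Thus the following system in the unknowns $w\in V_J$, $x\in E$ and $(\theta_k)_{k\in J}$ has a solution:
\begin{itemize}
\item \eqref{eq:sys} holds for $\cC'=\{C_k:k\in J\}$;
\item the entries of $w$ on $C_J$ are nonzero and distinct;
\item $x$ is not a multiple of $w$ on any of the sets $\tau C_1,\dots,\tau C_K$;
\item $\theta_1=\theta_2$, this equation being included only if $2\in J$ and $\sigma_1=\sigma_2$.
\end{itemize}

\emph{Transfer to the exchanged clusters.}
We use quantifier elimination over $\mathbb C$ (Basu et al., 2006, Chapter 1): every first-order formula with rational coefficients is equivalent to a computable Boolean combination of integer polynomial equations in its free variables.
Hence complex solvability of the system is decided by the vanishing of finitely many integer polynomials at $A$.
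There are finitely many such systems on $N$ objects, and we take $b_N$ so large that $\mathcal P_N$ contains all the resulting polynomials.

Since $\tau\in\mathcal G$, the same system has a complex solution for $A^\tau$.
Exchange its coordinates $i$ and $j$, and call the result $w,x,\Theta$.
It solves \eqref{eq:sys} for $A$ and $\cC'=\{\tau C_k:k\in J\}$.
The entries of $w$ on $\tau C_J$ are nonzero and distinct, and $x$ is not a multiple of $w$ on any true cluster.
By \eqref{eq:der}, the vector $h=Y^Tw$ is orthogonal to every $U_k$.
The equation $(A-\Theta)w=0$ says that $(G-\Theta)w$ has a constant entry $\kappa$, which is zero in case S.
Therefore
\begin{equation}\label{eq:eta}
(\sigma_k^2-\Theta_{aa})w_a=\eta_k:=\kappa-\langle m_k,h\rangle\qquad(a\in C_k).
\end{equation}

\emph{The variances are equal and all $\eta_k$ vanish.}
For $k\ge3$, summing \eqref{eq:eta} over $C_k$ gives $\eta_k=0$.
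Take $i'\in C_1\setminus\{i\}$ and $j'\in C_2\setminus\{j\}$, so that $i',j\in\tau C_1$ and $i,j'\in\tau C_2$.
If $2\notin J$, then $w_i=w_{j'}=0$, which gives $\eta_1=\eta_2=0$.
The equations at $i'$ and $j$ then give $\sigma_1^2=\theta_1=\sigma_2^2$.

If $2\in J$, we first show that $\theta_1=\theta_2$.
When $n_1\ge3$, the equations at two objects of $C_1\setminus\{i\}$ give $\theta_1=\sigma_1^2$ and $\eta_1=0$, and the equation at $i$ gives $\theta_2=\sigma_1^2$.
The case $n_2\ge3$ is symmetric.
When $n_1=n_2=2$, we have $w_{i'}=-w_j$ and $w_i=-w_{j'}$.
Summing \eqref{eq:eta} over $\tau C_1$ and over $\tau C_2$ gives
\[
(\sigma_2^2-\sigma_1^2)w_j=\eta_1+\eta_2=(\sigma_2^2-\sigma_1^2)w_{j'} .
\]
Hence $\sigma_1=\sigma_2$, and so the system includes $\theta_1=\theta_2$.
In each case $\Theta$ is constant on $C_1\cup C_2$.
Since the entries of $w$ there are distinct, \eqref{eq:eta} gives $\sigma_1^2=\theta_1=\sigma_2^2$ and $\eta_1=\eta_2=0$.

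\emph{The means are equal modulo $U$.}
All entries of $Yh$ now equal $\kappa$.
Since $Y$ is real and $w$ has sum zero, $\bar h^Th=\bar w^TYh=0$, and so $h=0$.
On the other hand, modulo $U$,
\[
h\equiv\sum_k\Bigl(\sum_{a\in C_k}w_a\Bigr)m_k=(w_i-w_j)(m_1-m_2).
\]
As $w_i\ne w_j$, it follows that $\delta_{12}=0$.
\end{proof}

\section{Lower bounds}\label{sec:4}

Fix a design and identify $U$ with $\R^r$.
In this section, $L_k$ is an $r\times r_k$ matrix whose columns form a basis of $U_k$, the scores are independent standard normal vectors, and $F$ is the corresponding $N\times r$ matrix.
Let $Z$ be the $N\times K$ membership matrix, and put $\Phi=(Z,F)$.
Then $\ker\Phi^T=W(F)$.

Independently of $F$, draw a positive definite matrix $\Gamma$ of order $K+r$ and positive numbers $\sigma_1^2,\dots,\sigma_K^2$ from a continuous, everywhere positive joint density.
Put
\begin{equation}\label{eq:prior}
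G=\Phi\Gamma\Phi^T+\Sigma,\qquad A=\Pi G\Pi .
\end{equation}

\begin{lemma}\label{lem:4}
Suppose that the laws of $A$ and $A^\tau$ are not mutually singular for some transposition $\tau$ between two clusters.
Then there is $c>0$ with the following property.
For every possibly randomized method based on $\Pi X$, there is a model with the given design and normal populations that satisfies {\rm (a)--(e)} and for which the upper limit of the error probability is at least $c$.
\end{lemma}
\begin{proof}
Given $\Gamma$, draw an infinite sequence of independent $N_{K+r}(0,\Gamma)$ vectors.
Use the first $p$ as the rows of $(\mu_1,\dots,\mu_K,\Lambda)$.
Put $\Lambda_k=\Lambda L_k$, and take independent noise $N_p(0,\sigma_k^2I_p)$ on $C_k$.
Almost every realization of these parameters defines a normal model with the given design and with $Y=\Phi\Gamma^{1/2}$.
It satisfies (d) because $\Gamma$ is nonsingular.
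By the law of the iterated logarithm, the error in (b) is $O(\{p^{-1}\log\log p\}^{1/2})$.
The noise terms are $O_{\mathbb P}(p^{-1/2})$, so (e) also holds.

Given $F$, $\Gamma$ and $\Sigma$, the columns of $\Pi X$ are independent $N_N(0,A)$ vectors.
Exchanging two rows by $\tau$ gives a sample from the same populations with partition $\tau\cC\ne\cC$, and replaces $A$ by $A^\tau$.
Thus, averaged over the parameters, the two data laws arise from the laws of $A$ and $A^\tau$ through the same Markov kernel.
Their total variation distance is at most $1-2c$, where $c>0$ does not depend on $p$.
The two averaged error probabilities therefore sum to at least $2c$ for every $p$, and one of them has upper limit at least $c$.
By the reverse Fatou lemma, the same holds on a set of parameter realizations of positive probability.
\end{proof}

\begin{prop}\label{prop:4}
If $|J|\le K-2$, no method is label consistent for all normal models with the given design that satisfy {\rm (a)--(e)}.
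\end{prop}
\begin{proof}
We apply Lemma~\ref{lem:4} in case S, with $\tau$ a transposition between two clusters outside $J$.
Condition on $F$ and $\Sigma$.
Let $\mathcal L$ be the space of symmetric matrices that annihilate $W(F)$.
Let $\mathcal K\subset\mathcal L$ be the open cone of positive semidefinite matrices with kernel $W(F)$.
The linear map $\Gamma\mapsto\Phi\Gamma\Phi^T$ is onto $\mathcal L$ and sends the positive definite cone onto $\mathcal K$.
So the conditional law of $G$ is equivalent to Lebesgue measure on $\Sigma+\mathcal K$.

By Lemma~\ref{lem:1}, almost surely every vector of $W(F)$ vanishes at the two exchanged objects.
Hence $\tau$ preserves $\mathcal K$, and $\Sigma^\tau-\Sigma\in\mathcal L$.
The conditional law of $G^\tau$ is thus equivalent to Lebesgue measure on $\Sigma^\tau+\mathcal K$, in the same affine space.
Two translates of an open cone intersect.
Therefore the conditional laws are almost surely not mutually singular, and neither are the unconditional laws.
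\end{proof}

\begin{prop}\label{prop:5}
If the design is critical, no method depending only on $D$ is label consistent for all normal models with the given design that satisfy {\rm (a)--(e)}.
\end{prop}
\begin{proof}
We apply Lemma~\ref{lem:4} in case D, where $D$ is a function of $\Pi X$.
Take $i\in C_1$, $j\in C_2$ and $\tau=(i\,j)$.
Choose $w\in V$ with $w_i=w_j$ and all $w_{(k)}\ne0$.
The construction of $F_1$ in Lemma~\ref{lem:3} uses only that these parts are nonzero.
Since $\nu=1$, it gives a value of $F$ with $W(F)=\R w$.
The range of $\Pi\Phi$ is then $H=E\cap w^\perp$.
So every positive semidefinite $R$ with range $H$ equals $\Pi\Phi\Gamma\Phi^T\Pi$ for some positive definite $\Gamma$.

The subspaces
\[
H'=V\cap w^\perp,\qquad H''=\{x\in E:\langle x,w_{(k)}\rangle=0\text{ for all }k\}
\]
of $H$ both have dimension $N-K-1$.
Call $R$ \emph{regular} if the pairing $v^TRx$ on $H'\times H''$ is nondegenerate.
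This is the nonvanishing of a determinant, which is not identically zero on the symmetric forms on $H$.
To see this, extend a basis $(b_s)$ of $H'\cap H''$ by $(b_t')$ to a basis of $H'$, and by $(b_t'')$ to a basis of $H''$.
These vectors are linearly independent, so some symmetric form pairs $b_s$ with itself and $b_t'$ with $b_t''$, all other pairings being zero.
Since $\tau$ preserves $H$, we can choose a positive semidefinite $R$ with range $H$ such that both $R$ and $R^\tau$ are regular.

Take $\Gamma$ corresponding to a regular $R$, and take all $\sigma_k^2=1$.
We claim that the map $(F,\Gamma,\sigma_1^2,\dots,\sigma_K^2)\mapsto A$ in \eqref{eq:prior} is a submersion at this point into the symmetric operators on $E$.
Let $\Omega$ be such an operator, orthogonal to the image of the derivative.
\begin{itemize}
\item Varying $\Gamma$ shows that $\Omega$ vanishes as a form on $H$. Thus $\Omega=xw^T+wx^T$ for some $x\in E$.
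\item Varying the $\sigma_k^2$ shows that $x\in H''$.
\item Varying row $a\in C_k$ of $F$ by $u\in U_k$ gives $w_a(0,u^T)\Gamma\Phi^Tx=0$, because $\Phi^Tw=0$.
\end{itemize}
Since every $w_{(k)}$ is nonzero, $(0,u^T)\Gamma\Phi^Tx=0$ for all $u\in\R^r$.
For $v\in V$ we have $v^T\Phi=(0,v^TF)$, and so $v^TRx=0$.
Regularity gives $x=0$, which proves the claim.

The joint density of the arguments is continuous and positive.
Hence the law of $A$ dominates a positive multiple of Lebesgue measure near $R+\Pi$, and likewise near $R^\tau+\Pi$.
The laws of $A$ and $A^\tau$ therefore both dominate such a measure near $R+\Pi$, and they are not mutually singular.
\end{proof}

\section{Conclusion}\label{sec:5}

Without factors, two objects per cluster suffice for clustering by the values of distances.
With finitely many strong factors, and under conditions (a)--(e), Theorem~\ref{thm} gives the exact requirement on the cluster sizes.
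A common factor costs one observation in total.
Distances lose against the full data only in the critical designs.

These results concern the limit $p\to\infty$, and we make no claim about performance at a given dimension.
The list $\mathcal P_N$ is far too large for practical use, so Steps 1--3 serve only to show that the lower bounds are attained.
Two questions remain open.
The first is whether general designs admit a criterion like that of Proposition~\ref{prop:2}, with no rate condition.
The second is which sizes are needed when (d) fails and clusters differ only in their factor spaces or in mean differences lying in $U$.

\end{document}
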